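# Exactness of polyhedral approximations for cones of positive semidefinite forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear programming hierarchies for polynomial optimization certify nonnegativity by writing a polynomial as a nonnegative combination of products of the constraints. The theorems of Pólya, Handelman and Krivine supply such certificates for strictly positive polynomials. A hierarchy reaches the optimum, however, only when a polynomial with zeros has a certificate.

We settle this boundary case for constraints that sum to one, a normalization available for every finitely generated Archimedean semiring. For data of fixed size and degree, the existence of a certificate of *unrestricted* degree is a semialgebraic condition on the data, and a description of it can be computed. In particular, finite convergence of the hierarchy is decidable. Existence of a certificate is also decidable for any strictly feasible system of linear constraints, bounded or not, but is undecidable for quadratic constraints without the normalization. For full-dimensional polytopes we give an explicit criterion in every degree, which extends Pólya's theorem with zeros beyond the simplex.

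## 1 Introduction

Linear programming provides one of the standard routes to global polynomial optimization. To bound a polynomial $f$ from below on the set $\{x: g_1(x)\ge 0,\dots,g_q(x)\ge0\}$, one looks for an identity

$$f-\lambda=\sum_{\alpha} c_\alpha\, g_1^{\alpha_1}\cdots g_q^{\alpha_q},\qquad c_\alpha\ge 0. \tag{1}$$

Once the number of factors is limited, the best $\lambda$ is the value of a linear program. This idea underlies the relaxations of Sherali and Tuncbilek [19] and of Lasserre [11]. Zuluaga, Vera and Peña [21] gave it a conic form. Let $P_{n,m}(D)$ be the cone of forms of degree $m$ that are nonnegative on a pointed polyhedral cone $D\subseteq\mathbb R^n$. They constructed increasing polyhedral cones $C^r_{n,m}(D)$ whose union $C^\infty_{n,m}(D)$ satisfies

$$\operatorname{int}P_{n,m}(D)\subseteq C^\infty_{n,m}(D)\subseteq P_{n,m}(D),$$

and noted that the second inclusion can be strict. These inclusions do not tell us when the hierarchy actually solves a problem, because $f-\min f$ always lies on the boundary.

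In this paper we determine $C^\infty_{n,m}(D)$, and we solve the corresponding membership problem for nonlinear constraints. Our main result (Theorem 1) concerns constraints with $g_1+\dots+g_q=1$. It states that the existence of an identity (1), with no limit on the number of factors, is a semialgebraic condition on all the coefficients, and that this condition can be computed. Thus an infinite sequence of linear programs can be replaced by finitely many sign tests, even though the first successful level admits no bound in terms of dimensions and degrees. For full-dimensional polytopes, Theorem 2 makes the condition explicit. It consists of $m+1$ positivity tests along each face, together with linear equations that come from points *outside* the polytope.

The closest earlier results treat the simplex and its toric relatives. Handelman [7] characterized the Laurent polynomials whose product with some power of a given polynomial with nonnegative coefficients has nonnegative coefficients. Castle, Powers and Reznick [2] gave a face-by-face description of $C^\infty_{n,m}(\mathbb R^n_+)$. In both settings the certificate at a given level is unique. In general the products in (1) are linearly dependent, and one must also find out which of them a certificate can use. Handelman's paper on polytopes [8] studies this semiring through its order ideals. Schweighofer [16] and Burgdorf, Scheiderer and Schweighofer [1] proved sufficient conditions in the presence of zeros. Recent degree bounds such as [9] assume strict positivity. For the semidefinite hierarchy, Vargas [20] showed that deciding finite convergence is NP-hard.

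Our main external tool is a theorem of Einsiedler, Mouat and Tuncel [6], extended by Dong [4], on *homogeneous* linear systems over Laurent polynomials with nonnegative coefficients. Identity (1) is an inhomogeneous system, and such systems are undecidable over $\mathbb N[y]$ by a theorem of Narendran [13]. The new ingredient is a finite determinacy theorem for the set of monomials that occur in nonnegative elements of a module. Its induction on sets of coordinates resembles Rackoff's argument for vector addition systems [14]. Our passage from local to global certificates follows a pattern familiar from [15, 16].

Section 2 fixes notation and states the main theorem. Section 3 treats polyhedral cones and is independent of the later sections. Section 4 proves the finite determinacy theorem, and Section 5 applies it to semialgebraic domains. Section 6 examines what happens without the normalization.

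## 2 Preliminaries and main result

### 2.1 Products of constraints and definable properties

Write $[q]=\{1,\dots,q\}$. For $\alpha\in\mathbb N^q$ put $|\alpha|=\sum_i\alpha_i$ and $g^\alpha=\prod_i g_i^{\alpha_i}$, and let $\alpha|_I$ be the restriction of $\alpha$ to $I\subseteq[q]$. Exponents are ordered componentwise. An *up-set* is a set that contains everything above each of its elements. By Dickson's lemma, it has finitely many minimal elements.

For real polynomials $g=(g_1,\dots,g_q)$ and $h=(h_1,\dots,h_p)$ define

$$\mathcal S(g):=\operatorname{cone}\{g^\alpha:\alpha\in\mathbb N^q\},\qquad \mathcal S(g;h):=\mathcal S(g)h_1+\dots+\mathcal S(g)h_p .$$

We call $g$ *normalized* if $g_1+\dots+g_q=1$.

**Definition 1** The *format* of a list of real polynomials, or polynomial vectors, consists of the number of variables, the lengths of the list and of the vectors, and a bound on the degrees. A property of such lists is *definable* if an algorithm, given the format, produces a first-order formula of ordered fields, without parameters, that expresses the property in terms of the coefficients.

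By Tarski's theorem, a definable property defines a semialgebraic set in each format, and it is decidable for real algebraic data.

**Theorem 1** *Each of the following properties of polynomials $f,g_1,\dots,g_q,h_1,\dots,h_p$ is definable.*

(i) *$g$ is normalized and $f\in\mathcal S(g;h)$.*

(ii) *$(1+s)f\in\mathcal S(g;h)$ for some $s\in\mathcal S(g)$.*

(iii) *The $g_i$ are affine, they are simultaneously positive at some point, and $f\in\mathcal S(g)$.*

*In contrast, no algorithm decides whether $f\in\mathcal S(g)$ for arbitrary rational data, even when $f$ is linear and the $g_i$ have degree at most two.*

*Proof.* Propositions 4, 5 and 6 below contain these statements. □

The semiring $\mathcal S(g)$ is *Archimedean* if every polynomial $v$ satisfies $c-v\in\mathcal S(g)$ for some integer $c>0$. In that case we may choose $c$ for $v=\sum_i g_i$, and the polynomials $g_i/c$ and $1-\sum_i g_i/c$ are normalized generators of the same semiring. For real algebraic data, $c$ can be found by search. Hence membership in any Archimedean $\mathcal S(g)$ is decidable.

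### 2.2 Forms over cones and polynomials over their bases

Let $D=\{x:a_i^{\mathrm T}x\ge0,\ i\in[q]\}\ne\{0\}$ be pointed, and put $a=\sum_i a_i$. The cone $C^r_{n,m}(D)$ of [21] consists of the forms $\theta$ of degree $m$ such that

$$(a^{\mathrm T}x)^r\,\theta(x)=\phi(a_1^{\mathrm T}x,\dots,a_q^{\mathrm T}x)$$

for some form $\phi$ with nonnegative coefficients. Let $f$ and $\ell_i$ be the restrictions of $\theta$ and $a_i^{\mathrm T}x$ to the hyperplane $a^{\mathrm T}x=1$. Then $\ell$ is normalized, and homogenization gives

$$\theta\in C^\infty_{n,m}(D)\iff f\in\mathcal S(\ell). \tag{2}$$

We use Handelman's theorem [8] in two versions. First, a polynomial that is positive on a polytope $\{\ell_i\ge0\}$ with nonempty interior belongs to $\mathcal S(\ell)$. Second, a form that is positive on $D\setminus\{0\}$ belongs to $C^\infty_{n,m}(D)$; see [21, Prop. 8]. For the simplex these statements are Pólya's theorem.

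A pointed cone defined by nonlinear forms also has a compact base. Adding the facets of an enclosing simplex, scaling, and appending one redundant inequality gives a normalized description $g$ of that base. By Krivine's theorem [10], $\mathcal S(g)$ contains every polynomial that is positive on the base. The cones $\mathcal S(g;h)$ also include the certificates of Dickinson and Povh [3], in which $g$ describes a simplex.

**Corollary 1**

(i) *For every pointed polyhedral cone $D\neq\{0\}$, the cone $C^\infty_{n,m}(D)$ is semialgebraic.*

(ii) *For normalized $g$ with $K=\{g_i\ge0\}$ nonempty and compact, finite convergence of the bounds*
$$\lambda_r=\sup\big\{\lambda: f-\lambda\in\operatorname{cone}\{g^\alpha:|\alpha|\le r\}\big\}$$
*to $\min_K f$ is a definable property of $(f,g)$.*

*Proof.* Part (i) follows from (2) and Theorem 1(i). A linear program attains its value whenever that value is finite. Hence finite convergence means $f-\min_K f\in\mathcal S(g)$, and $\min_K f$ has a first-order description. □

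## 3 Exactness over pointed polyhedral cones

In view of (2), we work on a polytope $K=\{x\in\mathbb R^n:\ell_i(x)\ge0,\ i\in[q]\}$. We assume that the affine functions $\ell_i$ are simultaneously positive at some point. They need not be normalized or irredundant. Throughout this section $\deg f\le m$.

Faces of $K$ are nonempty and include $K$. A *flat* is a nonempty intersection of some of the sets $\{\ell_i=0\}$, including $\mathbb R^n$. For a face or flat $X$, let $I(X)$ be the set of indices $i$ such that $\ell_i$ vanishes on $X$.

### 3.1 A test along each face

Given a face $F$, fix affine coordinates $(t,z)$ in which its affine hull is $\{z=0\}$. The $\ell_i$ with $i\in I(F)$ are linear forms in $z$, and they generate the ring $R_F:=\mathbb R[z]$. Write $f=\sum_d f_d(t,z)$ with $f_d$ homogeneous of degree $d$ in $z$.

We define sets $B_d\subseteq\mathbb N^{I(F)}$ for $d=0,1,\dots$ in turn. Let $L_d$ be the degree $d$ part of the ideal of $R_F$ generated by the $\ell^\alpha$ with $\alpha\in B_0\cup\dots\cup B_{d-1}$. Consider the polyhedral cone

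$$\Gamma_d:=L_d+\operatorname{cone}\{\ell^\alpha:\alpha\in\mathbb N^{I(F)},\ |\alpha|=d\}.$$

We say that $f$ *passes the test of order $d$ at $F$* if the forms $f_d(t,\cdot)$, for $(t,0)$ in the relative interior $\operatorname{ri}F$, all lie in the relative interior of a single face $\Phi_d$ of $\Gamma_d$. In that case we put

$$B_d:=\{\alpha\in\mathbb N^{I(F)}:|\alpha|=d,\ \ell^\alpha\in\Phi_d\}$$

and continue. Notice that $\Phi_d=L_d+\operatorname{cone}\{\ell^\alpha:\alpha\in B_d\}$.

If $f$ passes the tests of orders $0,\dots,m$, it passes all later ones, because $f_d=0$ for $d>m$. We then write $B(F):=\bigcup_d B_d$. This is an up-set, since $L_d\subseteq\Phi_d$.

**Theorem 2** *Under the assumptions of this section, $f\in\mathcal S(\ell)$ if and only if both of the following hold.*

(i) *$f$ passes the tests of orders $0,\dots,m$ at every face of $K$.*

(ii) *For every flat $Z$, $f$ lies in the ideal of $\mathbb R[x]$ generated by those $\ell^\beta$, with $\beta\in\mathbb N^{I(Z)}$ and $|\beta|\le m$, that satisfy $\beta|_{I(F)}\in B(F)$ for all faces $F$ with $I(F)\subseteq I(Z)$.*

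Only the sets $B_d$ with $d\le m$ enter the criterion. Once they are known, (ii) is a system of linear equations in $f$.

### 3.2 Proof of the criterion

Two lemmas prepare the proof.

**Lemma 1** *Suppose $f=\sum_k u_k\ell^{\alpha_k}$, where $\alpha_k\in\mathbb N^{I(F)}$ and the polynomials $u_k$ are positive on a nonempty set $X\subseteq\operatorname{ri}F$. Then $f$ passes all the tests with $X$ in place of $\operatorname{ri}F$. Moreover, $\Phi_d$ is the smallest face of $\Gamma_d$ containing the $\ell^{\alpha_k}$ of degree $d$. In particular $\alpha_k\in B_{|\alpha_k|}$.*

*Proof.* If the claim holds in orders below $d$, then

$$f_d(t,\cdot)\equiv\sum_{|\alpha_k|=d}u_k(t,0)\,\ell^{\alpha_k}\pmod{L_d}.$$

A positive combination of elements of a cone lies in the relative interior of the smallest face containing them. Adding an element of the lineality space preserves this property. □

If $f$ passes the tests on all of $\operatorname{ri}F$, then running them on $X$ produces the same faces $\Phi_d$.

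Assume now that condition (i) holds. Let $\mathfrak l_F$ be the ideal of $R_F$ generated by the $\ell^\alpha$ with $\alpha\in B(F)$, and define the up-set

$$B:=\{\alpha\in\mathbb N^q:\ \alpha|_{I(F)}\in B(F)\text{ for all faces }F\}.$$

**Lemma 2** *Assume condition* (i) *of Theorem 2, and let $F$ be a face.*

(a) *For $\xi\in\operatorname{ri}F$ and $k\ge m$, we can write $f=\sum_{\alpha\in B(F),\,|\alpha|\le k}u_\alpha\ell^\alpha$ with polynomials satisfying $u_\alpha(\xi)>0$.*

(b) *If a combination with positive coefficients of products $\ell^\alpha$, $\alpha\in\mathbb N^{I(F)}$, lies in $\mathfrak l_F$, then all these $\alpha$ lie in $B(F)$.*

(c) *If $G\supseteq F$ is a face, then $B(G)=\{\alpha|_{I(G)}:\alpha\in B(F)\}$.*

(d) *Let $I\subseteq[q]$, and let $\beta\in\mathbb N^I$ satisfy $\beta|_{I(G)}\in B(G)$ for all faces $G$ with $I(G)\subseteq I$. Let $\beta^{(N)}\in\mathbb N^q$ extend $\beta$ by the value $N$ outside $I$. Then $\beta^{(N)}\in B$ for large $N$.*

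*Proof.* (a) Let $\xi=(t_0,0)$ and $d\le k$. The form $f_d(t,\cdot)$ depends polynomially on $t$, so it lies in $\operatorname{span}\Phi_d$ for all $t$. Hence

$$f_d=\sum_{\alpha\in B_d}c_\alpha(t)\ell^\alpha+\rho(t,z),\qquad \rho(t,\cdot)\in L_d,$$

with polynomials $c_\alpha$ and $\rho$. Since $f_d(t_0,\cdot)\in\operatorname{ri}\Phi_d$, we can add constants to the $c_\alpha$, adjusting $\rho$, so that $c_\alpha(t_0)>0$. The polynomial $\rho$ is a combination of the $\ell^\alpha$ with $\alpha\in B(F)$ and $|\alpha|<d$, with coefficients vanishing at $z=0$. Now sum over $d$.

(b) The degree $d$ part of the combination lies in $\Gamma_d\cap\operatorname{span}\Phi_d=\Phi_d$. As $\Phi_d$ is a face, each of its summands lies in $\Phi_d$.

(c) Take a representation from (a), and a point $\xi'\in\operatorname{ri}G$ so close to $\xi$ that all $u_\alpha(\xi')>0$. The $\ell_i$ with $i\notin I(G)$ are positive at $\xi'$. Lemma 1, applied to $G$ and $X=\{\xi'\}$, gives $\alpha|_{I(G)}\in B(G)$. Since $k$ is arbitrary, this proves one inclusion.

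For the other, put $\pi_G=\prod_{i\in I(F)\setminus I(G)}\ell_i$. We show by induction on $d=|\beta|$ that each $\beta\in B(G)$, extended by a large value $N$, lies in $B(F)$. Let $\sigma$ be the sum of the products $\ell^{\alpha|_{I(G)}}$ of degree $d$ arising from the representation above. By Lemma 1, $\sigma\in\operatorname{ri}\Phi_d$, where $\Phi_d$ and $L_d$ now refer to $G$. Therefore

$$\ell^\beta+\psi=c\,\sigma+\rho$$

with $c>0$, $\rho\in L_d$, and $\psi$ a nonnegative combination of products of the $\ell_i$, $i\in I(G)$. For large $N$ we have $\pi_G^N\sigma\in\mathfrak l_F$ by construction, and $\pi_G^N\rho\in\mathfrak l_F$ by induction. Part (b), applied to $\pi_G^N(\ell^\beta+\psi)$, finishes the step.

(d) We prove $\beta^{(N)}|_{I(F)}\in B(F)$ for large $N$ by downward induction on the face $F$. If $I(F)\subseteq I$, in particular if $F=K$, this is the hypothesis. Otherwise choose $N$ that works for all faces $G\supsetneq F$, and put $\alpha=\beta^{(N)}|_{I(F)}$.

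By (c), for each such $G$, all large powers of $\pi_G$ multiply $\ell^\alpha$ into $\mathfrak l_F$. Adding powers of equal degree, we obtain a form $s\in R_F$ with $s\ell^\alpha\in\mathfrak l_F$. This form is positive at each nonzero point $z$ of the pointed cone $\{z:\ell_i(z)\ge0,\ i\in I(F)\}$. Indeed, a small step from $\operatorname{ri}F$ in direction $z$ lands in $\operatorname{ri}G$ for some $G\supsetneq F$, and then $\pi_G(z)>0$.

Let $a_F=\sum_{i\in I(F)}\ell_i$, and apply Handelman's theorem to $s-\epsilon a_F^{\deg s}$ for small $\epsilon>0$. It follows that some $a_F^r s$ is a combination, with positive coefficients, of *all* the products $\ell^\gamma$ of its degree with $\gamma\in\mathbb N^{I(F)}$. By (b), $\alpha+\gamma\in B(F)$ for all these $\gamma$. Take $\gamma$ supported on one index of $I(F)\setminus I$, and increase $N$ accordingly. □

*Proof of Theorem 2.* Suppose $f=\sum c_\alpha\ell^\alpha$ with all $c_\alpha>0$. Lemma 1 with $X=\operatorname{ri}F$ gives (i), and shows that $\alpha|_{I(F)}\in B(F)$ for every $\alpha$ in the sum. Given a flat $Z$, choose coordinates with $Z=\{z=0\}$, and discard from the identity all terms of degree greater than $m$ in $z$. This leaves $f$ unchanged and removes the summands for which $\alpha|_{I(Z)}$ has degree greater than $m$. Every other summand remains a multiple of $\ell^{\alpha|_{I(Z)}}$. This proves (ii).

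Conversely, assume (i) and (ii). Let $E$ be the set of minimal elements of $B$, and let $\mathfrak b\subseteq\mathbb R[x]$ be the ideal generated by the $\ell^\alpha$ with $\alpha\in E$.

For any $\zeta\in\mathbb C^n$, the set $\{i:\ell_i(\zeta)=0\}$ equals $I(Z)$ for a flat $Z$. By (ii) and Lemma 2(d), a power of $\prod_{i\notin I(Z)}\ell_i$ multiplies $f$ into $\mathfrak b$, and this product does not vanish at $\zeta$. Thus the ideal $(\mathfrak b:f)$ has no complex zeros. Consequently

$$f=\sum_{\alpha\in E}b_\alpha\ell^\alpha\quad\text{for some polynomials } b_\alpha. \tag{3}$$

Next fix $\xi\in K$, say $\xi\in\operatorname{ri}F$, and put $\pi=\prod_{i\notin I(F)}\ell_i$. Take the representation in Lemma 2(a), with $k$ at least $m$ and at least the degree of every element of $E$. Multiply it by $\pi^N$ for large $N$. By parts (c) and (d), every resulting exponent $\beta^{(N)}$ lies in $B$. Divide each term equally among the $\alpha\in E$ with $\alpha\le\beta^{(N)}$. This gives

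$$\pi^Nf=\sum_{\alpha\in E}v_\alpha\ell^\alpha .$$

Every contribution to $v_\alpha$ is nonnegative at $\xi$, and the one from $\beta=\alpha|_{I(F)}$ is positive. With $c=\pi(\xi)^{-N}$, the polynomial vector $u^\xi=cv+(1-c\pi^N)b$ therefore satisfies

$$f=\sum_{\alpha\in E}u^\xi_\alpha\ell^\alpha,\qquad u^\xi_\alpha(\xi)>0 .$$

Finitely many of the open sets $\{u^{\xi_j}>0\}$ cover $K$. Take a continuous partition of unity on $K$ subordinate to them, and approximate it uniformly by polynomials $\chi_j$ whose sum is identically one. For a close enough approximation, $u=\sum_j\chi_ju^{\xi_j}$ is positive on $K$. We have $f=\sum u_\alpha\ell^\alpha$, and each $u_\alpha$ lies in $\mathcal S(\ell)$ by Handelman's theorem. □

### 3.3 Obstructions outside the polytope

Given (i), condition (ii) is automatic for flats that meet $K$. Indeed, let $\xi\in Z\cap\operatorname{ri}F$. Then $I(Z)\subseteq I(F)$, and (ii) follows from Lemma 2(a), Lemma 2(c), and the truncation used above.

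For a simplex described by its facets, every flat meets $K$ and each $\Gamma_d/L_d$ is an orthant. Theorem 2 then reduces to the criterion of [2]. In general, flats that miss $K$ impose additional conditions.

**Example 1 (A truncated pyramid)** Let $K\subseteq\mathbb R^3$ be defined by $1\le x_3\le2$ and the nonnegativity of

$$\ell_1=x_3-x_1,\quad \ell_2=x_3-x_2,\quad \ell_3=x_3+x_1,\quad \ell_4=x_3+x_2 .$$

Put $u=\ell_1+\ell_2$, $v=\ell_3+\ell_4$, and $f=uv+x_1-x_2$. Then

$$4x_3f=(4x_3-2)uv+2\ell_2v+2\ell_3u\in\mathcal S(\ell).$$

However, $f$ vanishes on the edges $\ell_1=\ell_2=0$ and $\ell_3=\ell_4=0$. Every product in a certificate for $f$ would need a factor from each pair, and would thus vanish to second order at the origin. Since $f$ has a nonzero linear part, $f\notin\mathcal S(\ell)$. The obstruction sits at the apex, which is not in $K$.

The powers of one multiplier remove all such obstructions. For each flat that misses $K$, choose an affine function that vanishes on it and is positive on $K$. Let $w$ be the product of these functions.

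**Corollary 2** *The following are equivalent:*

(a) *Condition* (i) *of Theorem 2 holds.*

(b) *$w^Nf\in\mathcal S(\ell)$ for some $N$.*

(c) *$uf\in\mathcal S(\ell)$ for some polynomial $u$ that is positive on $K$.*

*Proof.* Under (a), the complex zeros of $(\mathfrak b:f)$ lie on complexified flats that miss $K$. By the Nullstellensatz, some $w^Nf$ lies in $\mathfrak b$, and the argument following (3) applies to $w^Nf$. This gives (b), which implies (c).

Under (c), $uf$ passes all the tests. Induction on $d$ gives $(uf)_d\equiv u(t,0)f_d\pmod{L_d}$, so $f$ passes them with the same faces $\Phi_d$. □

## 4 Nonnegative elements of modules

Nonlinear constraints do not provide the gradings used in Section 3. We therefore treat the constraints as independent variables and study their module of relations. For a vector of polynomials or Laurent polynomials, $u\ge0$ will mean that all its coefficients are nonnegative.

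We rely on the classical degree bounds for submodules of free modules over a polynomial ring [5, 18]. The degrees of the following are bounded by computable functions of the format alone:

- the multipliers in a membership relation;
- generators of kernels, intersections and elimination modules;
- the reduced Gröbner basis for any monomial order.

Modules reduce to ideals by treating basis vectors as variables whose products vanish. Laurent rings are handled by adjoining inverses. It follows that module membership is definable. Moreover, a definable property remains definable when applied to a module obtained by the operations above, since we can quantify over generators of bounded degree.

### 4.1 Laurent polynomials

Let $\Lambda=\mathbb R[t_1^{\pm1},\dots,t_s^{\pm1}]$. Call $u\in\Lambda^p$ *positive* if $u\ge0$ and no entry of $u$ is zero. Call a submodule *positive* if it contains a positive vector. For $w\in\mathbb R^s$, let $\operatorname{in}_w$ select the terms $t^\alpha$ of a Laurent polynomial with the largest value of $w^{\mathrm T}\alpha$. The following is [6, Thm. 1.3]; it is also a special case of [4, Thm. 3.8].

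**Theorem 3 (Einsiedler, Mouat and Tuncel)** *A submodule $M\subseteq\Lambda^p$ is positive if and only if both of the following hold.*

(a) *For every $\xi\in\mathbb R^s_{>0}$, some $u\in M$ satisfies $u(\xi)\in\mathbb R^p_{>0}$.*

(b) *For every nonzero $w\in\mathbb R^s$, there is $u\in M$ such that $(\operatorname{in}_wu_1,\dots,\operatorname{in}_wu_p)$ is positive.*

The decision procedures in [4, 6] proceed by induction on $s$. We need that induction uniformly in the coefficients.

**Proposition 1** *Positivity of $M\subseteq\Lambda^p$ is a definable property of its generators.*

*Proof.* For $s=0$ this is linear feasibility. Let $s\ge1$. Condition (a) is first-order in the generators, so it suffices to treat (b).

For $\beta\in\mathbb R^p$, give the monomial $t^\alpha\mathbf e_j$ the weight $w^{\mathrm T}\alpha+\beta_j$. The *initial form* of a vector is its part of largest weight. Let $M^{w,\beta}$ be the module generated by the initial forms of elements of $M$. Each nonzero weight-homogeneous element of $M^{w,\beta}$ is itself such an initial form.

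*Claim: Condition* (b) *holds at $w\neq0$ if and only if $M^{w,\beta}$ is positive for some $\beta$.*

Given $u$ as in (b), let $-\beta_j$ be the $w$-degree of $u_j$. Then the initial form of $u$ is positive.

Conversely, let $v\in M^{w,\beta}$ be positive. Group the indices $j$ into classes according to $\beta_j$ modulo $w^{\mathrm T}\mathbb Z^s$. Each homogeneous component of $v$ is supported in one class. Multiplying these components by monomials and adding, we find for each class $C$ an element $u^C\in M$ whose initial form is nonnegative and has nonzero entries exactly in $C$. Let $\lambda_C$ be its weight.

Suppose $w^{\mathrm T}\mathbb Z^s$ is dense. Take $\eta>0$ smaller than the gap between the two largest weights of each $u^C$. Multiply by monomials so that all $\lambda_C\in[0,\eta)$. Then all noninitial terms have negative weight, and $\sum_Cu^C$ satisfies (b).

Otherwise $w^{\mathrm T}\mathbb Z^s=\eta\mathbb Z$ with $\eta>0$, and we again arrange $\lambda_C\in[0,\eta)$. In an entry $j\in C$, the terms of any $u^{C'}$ have weight at most $\lambda_C$, and strictly less if $\lambda_{C'}<\lambda_C$. Treat the classes in order of decreasing $\lambda_C$. Multiply $u^C$ by a nonnegative Laurent polynomial, homogeneous of $w$-degree zero, large enough that its initial form outweighs the terms of weight $\lambda_C$ contributed by the earlier classes. The sum satisfies (b). This proves the claim.

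Now clear denominators in the generators of $M$ and homogenize them. Apply the Gröbner bound to an order that compares total degree first and weight second. We obtain a computable $\delta'$, independent of $(w,\beta)$, such that $M^{w,\beta}$ is generated by the initial forms of the polynomial vectors in $M$ of degree at most $\delta'$. Thus $M^{w,\beta}$ depends only on how $(w,\beta)$ orders the monomials of degree at most $\delta'$, ties included. There are finitely many such orderings. Each is described by rational linear equations and strict inequalities in $(w,\beta)$, and for each of them generators of $M^{w,\beta}$ have a first-order description.

It remains to express positivity of $M^{w,\beta}$ for a fixed ordering. We may take $(w,\beta)$ rational with $w\ne0$. After scaling and an invertible monomial change of variables, $w=(0,\dots,0,1)$. Multiply the $j$-th coordinate by $t_s^{\lfloor\beta_j\rfloor}$, which does not affect positivity. Each homogeneous generator becomes a power of $t_s$ times a vector free of $t_s$. Hence the module is positive if and only if its specialization at $t_s=1$ is positive. The latter property is definable by induction. □

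### 4.2 The positive support

Let $A=\mathbb R[y_1,\dots,y_q]$, and let $M\subseteq A^p$ be a submodule. For $I\subseteq[q]$ put

$$\Lambda_I=\mathbb R[y_i^{\pm1}:i\notin I],\qquad A_I=\Lambda_I[y_i:i\in I],\qquad M_I=A_IM,$$

and let $\mathfrak m_I$ be the ideal of $A_I$ generated by the $y_i$ with $i\in I$.

Let $\Omega_I=\mathbb N^I\times[p]$. An element $\mu=(\alpha,j)$ stands for the monomial $y^\alpha\mathbf e_j$ and has degree $|\mu|=|\alpha|$. We order $\Omega_I$ by divisibility. A vector $u\in A_I^p$ has coefficients $u_\mu\in\Lambda_I$ and a support $\operatorname{supp}u\subseteq\Omega_I$. For $X\subseteq\Omega_I$, let $\langle X\rangle$ be the $A_I$-module generated by its monomials, and let $X^{<k}$ be its part of degree less than $k$.

**Definition 2** The *positive support* of $M$ at $I$ is the up-set

$$J_I:=\bigcup\{\operatorname{supp}u:\ u\in M_I,\ u\ge0\}.$$

We also put

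$$V_I:=\{\mu\in\Omega_I:\ \mu|_{I\setminus\{i\}}\in J_{I\setminus\{i\}}\text{ for all }i\in I\},$$

so that $V_\emptyset=\Omega_\emptyset$.

**Observation 1** *For $I'\subseteq I$, restriction maps $J_I$ onto $J_{I'}$. Moreover, $J_I\subseteq V_I$ and $V_I\setminus J_I$ is finite.*

The first assertion follows by clearing monomial denominators. It gives $J_I\subseteq V_I$. It also shows that each of the finitely many minimal monomials of $V_I$ enters $J_I$ when multiplied by a high power of any $y_i$, $i\in I$. Finiteness follows.

The next lemma lets us recognize elements of $J_I$ from the lowest terms of a relation.

**Lemma 3** *Let $u\in M_I$ with $\operatorname{supp}u\subseteq V_I$. If $u_\mu\ge0$ for every minimal element $\mu$ of $\operatorname{supp}u$, then $\operatorname{supp}u\subseteq J_I$.*

*Proof.* We first show that

$$v\in M_I\ \text{ and }\ v_\mu\ge0\text{ for all }\mu\notin J_I\quad\Longrightarrow\quad\operatorname{supp}v\subseteq J_I. \tag{4}$$

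Each negative term of $v$ belongs to some $v_\mu$ with $\mu\in J_I$. There is a nonnegative element of $M_I$ with $\mu$ in its support. After multiplication by a monomial of $\Lambda_I$ and a positive scalar, this element cancels the negative term. Adding finitely many such elements makes $v$ nonnegative and changes no coefficient outside $J_I$. Those coefficients must therefore be zero, which proves (4).

Now suppose $\operatorname{supp}u\not\subseteq J_I$. By Observation 1, only finitely many $\gamma\in\mathbb N^I$ satisfy $\operatorname{supp}(y^\gamma u)\not\subseteq J_I$. Choose a maximal one. Every nonminimal element of $\operatorname{supp}(y^\gamma u)$ lies above an element of $\operatorname{supp}(y_iy^\gamma u)$ for some $i\in I$, and so belongs to $J_I$. The minimal elements have nonnegative coefficients. Thus (4) applies to $y^\gamma u$, a contradiction. □

**Example 2 (No degree bound for the positive support)** Let $M$ be the ideal generated by $y_1^2-2\cos\omega\;y_1y_2+y_2^2$, where $0<\omega<\pi$. By Pólya's theorem, $J_{\{1,2\}}$ is nonempty. It has no element of degree below $\pi/\omega$, because a nonzero form of such degree with nonnegative coefficients cannot vanish at $(e^{\mathrm i\omega},1)$.

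### 4.3 Finite determinacy

Example 2 shows that the minimal elements of $J_I$ cannot be bounded in terms of the format. Nevertheless, the questions we need to answer depend only on a bounded part of the positive supports.

**Proposition 2** *Given $p,q,\delta$ and $d_0\ge1$, one can compute $k\ge d_0$ such that the following hold for every $M\subseteq A^p$ generated in degree at most $\delta$.*

(a) *Let $I\subseteq[q]$ and $\mu\in\Omega_I^{<d_0}$. Then $\mu\in J_I$ if and only if there is $u\in M_I+\mathfrak m_I^kA_I^p$ with*
$$u\ge0,\qquad \mu\in\operatorname{supp}u\subseteq V_I^{<k}.$$

(b) *Let $b\in A^p$ have degree at most $\delta$. Let $U\subseteq\Omega_{[q]}$ be any up-set, with restrictions $U_I\subseteq\Omega_I$. Then $b\in M+\langle U\rangle$ if and only if*
$$b\in M_I+\langle U_I^{<k}\rangle+\mathfrak m_I^kA_I^p\quad\text{for every }I\subseteq[q].$$

The proof uses uniform versions of two standard facts.

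**Lemma 4 (Artin–Rees)** *For given $p,q$ there is a computable function $c(\delta)\ge1$ with the following property. If $L\subseteq A^p$ is generated in degree at most $\delta$, then for all $I$ and $d$,*
$$L_I\cap\mathfrak m_I^{d+c(\delta)}A_I^p\subseteq\mathfrak m_I^dL_I .$$

*Proof.* Let $\mathfrak m=(y_i:i\in I)\subseteq A$. Take new variables $\tau$ and $w_i$, $i\in I$. The preimage of $L[\tau]$ in $A[w]^p$ under $w_i\mapsto\tau y_i$ is an elimination module, graded by the degree in $w$. Its degree $d$ part maps onto $(L\cap\mathfrak m^dA^p)\tau^d$. If its generators have degree at most $c$, then $L\cap\mathfrak m^{d+c}A^p\subseteq\mathfrak m^dL$. The elimination bound supplies $c$, and the inclusion persists after localization. □

**Lemma 5** *Let $\varphi$ be a computable function with $\varphi(d)>d$. Given $p,q,d_0$, one can compute $k$ with the following property. For every $I$ and every $X\subseteq\Omega_I$ there is $d\ge d_0$ such that $\varphi(d)\le k$ and every element of $X^{<\varphi(d)}$ lies above an element of $X^{<d}$.*

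*Proof.* This is the usual argument for chains of controlled growth (cf. [17]). Put $d_{i+1}=\varphi(d_i)$. If the conclusion fails for $d_0,\dots,d_{l-1}$, we obtain $\mu_0,\dots,\mu_{l-1}$ with $|\mu_i|<d_{i+1}$, none of which lies above an earlier one. All sequences in $\Omega_I$ with these two properties form a finitely branching tree. By Dickson's lemma it has no infinite branch, so by König's lemma it is finite. Exhaustive search finds the largest length $l$ of such a sequence over all $I$. Take $k=d_{l+1}$. □

*Proof of Proposition 2.* Take $k$ from Lemma 5 with $\varphi(d)=d+c(\max\{d,\delta\})$. In both parts, necessity follows by localization and truncation.

(a) Given $u$, apply Lemma 5 to $X=\operatorname{supp}u$, and put $W=\langle X^{<d}\rangle$. Let $u'$ be the part of $u$ of degree less than $\varphi(d)$. Then $u'\in W$, and there is $v_1\in M_I$ with $u'-v_1\in\mathfrak m_I^{\varphi(d)}A_I^p$. Lemma 4, applied to $M_I+W$, gives

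$$u'-v_1=v_2+v_3,\qquad v_2\in\mathfrak m_I^dM_I,\quad v_3\in\mathfrak m_I^dW .$$

The vector $v=u'-v_3=v_1+v_2$ lies in $M_I\cap W$ and agrees with $u$ in degrees below $d$. Its support thus contains $X^{<d}$ and is contained in the up-set generated by $X^{<d}$. In particular, $\operatorname{supp}v\subseteq V_I$, and its minimal elements lie in $X^{<d}$, where the coefficients are nonnegative. Lemma 3 gives $\operatorname{supp}v\subseteq J_I$. Since $|\mu|<d_0\le d$, we conclude that $\mu\in J_I$.

(b) Fix $I$, apply Lemma 5 to $X=U_I$, and put $W=\langle X^{<d}\rangle$. The hypothesis gives $v\in M_I+W$ with $b-v\in\mathfrak m_I^{\varphi(d)}A_I^p$. By Lemma 4,

$$b-v\in\mathfrak m_I\,(M_I+W+A_Ib).$$

Hence $(1-\rho)b\in M_I+\langle U_I\rangle$ for some $\rho\in\mathfrak m_I$. The ideal $\mathfrak a=\{a\in A:ab\in M+\langle U\rangle\}$ therefore satisfies $\mathfrak aA_I+\mathfrak m_I=A_I$ for every $I$. If $\mathfrak a$ were contained in a prime ideal $\mathfrak p$, this would fail for $I=\{i:y_i\in\mathfrak p\}$. Thus $\mathfrak a=A$. □

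**Corollary 3** *For each $I$ and $\mu\in\Omega_I$, the condition $\mu\in J_I$ is a definable property of the generators of $M$, and the formula is computable from $I$, $\mu$ and the format.*

*Proof.* We use induction on $|I|$. Take $k$ from Proposition 2 with $d_0=|\mu|+1$. Then $\mu\in J_I$ if and only if one of the finitely many sets $X\subseteq\Omega_I^{<k}$ containing $\mu$ has two properties: $X\subseteq V_I$, and the $\Lambda_I$-module

$$\Lambda_I^X\cap(M_I+\mathfrak m_I^kA_I^p)\subseteq\Lambda_I^X$$

is positive. The first property is definable by induction.

For the second, note that the image of $M_I$ modulo $\mathfrak m_I^k$ is generated over $\Lambda_I$ by the truncations of $y^\gamma v$, where $\gamma\in\mathbb N^I$, $|\gamma|<k$, and $v$ is a generator of $M$. The displayed module is the intersection of this image with a coordinate submodule. Proposition 1 applies. □

## 5 Exactness over semialgebraic domains

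Given polynomials $f,g,h$, consider the module of relations

$$M:=\Big\{(u_0,\dots,u_p)\in A^{p+1}:\ u_0(g)\,f=\sum_{j=1}^pu_j(g)\,h_j\Big\}.$$

It is obtained by computing a kernel over $\mathbb R[x,y]$ modulo the polynomials $y_i-g_i(x)$, and then eliminating $x$. Its generators therefore have computably bounded degree.

Let $J=J_{[q]}\subseteq\mathbb N^q\times\{0,\dots,p\}$ be the positive support of $M$, and put

$$U:=\{(\alpha,j)\in J:j\ge1\}.$$

For $\mu=(\alpha,j)\in U$ write $h_\mu=g^\alpha h_j$.

**Proposition 3** *Let $g$ be normalized. Then $f\in\mathcal S(g;h)$ if and only if*
$$(0,0)\in J\qquad\text{and}\qquad \mathbf e_0\in M+\langle U\rangle . \tag{5}$$

*Proof.* A certificate for $f$ is a nonnegative element $(1,u_1,\dots,u_p)$ of $M$, and its existence implies (5).

Conversely, the second condition in (5) says that $f=\sum_{\mu\in E}b_\mu h_\mu$ for a finite set $E\subseteq U$ and real numbers $b_\mu$. Add nonnegative elements of $M$ whose supports cover $E$ and $(0,0)$. After enlarging $E$, with $b_\mu=0$ for the new indices, we obtain

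$$s(g)f=\sum_{\mu\in E}c_\mu h_\mu,\qquad c_\mu>0,\quad s\ge0,\quad s(0)>0 .$$

The polynomial $s$ is positive on the simplex $\Delta_q=\{y\in\mathbb R^q_+:\sum_i y_i=1\}$. For any $\chi\in A$ we have

$$f=\sum_{\mu\in E}v_\mu(g)\,h_\mu,\qquad v_\mu:=c_\mu\chi+b_\mu(1-\chi s).$$

If $\chi$ is close enough to $1/s$ on $\Delta_q$, then every $v_\mu$ is positive on $\Delta_q$. By Pólya's theorem, $v_\mu$ is congruent modulo $\sum_iy_i-1$ to a polynomial with nonnegative coefficients. Since $g$ is normalized, $v_\mu(g)\in\mathcal S(g)$. □

**Proposition 4** *Properties* (i) *and* (ii) *of Theorem 1 are definable.*

*Proof.* Property (ii) is exactly the condition $(0,0)\in J$, so Corollary 3 applies.

For (i), it remains to express the second condition in (5). By Proposition 2(b), this condition is a conjunction of module memberships that involve only the finite sets $U_I^{<k}$, for a computable $k$. By Observation 1, $U_I^{<k}$ is the part of $J_I^{<k}$ with $j\ge1$. There are finitely many possible values for the collection of these sets, and by Corollary 3 each value occurs under a definable condition. Take the disjunction over all of them. □

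**Remark 1** The proof gives no useful bound on the size of the formula, because $k$ comes from Dickson's lemma. Nor can the first exact level be bounded in terms of the format. For example, $(2x-1)^2+\epsilon$ lies in $\mathcal S(x,1-x)$ exactly when $\epsilon>0$. Each level is closed, so the required level tends to infinity as $\epsilon\downarrow0$. Once the test succeeds, a certificate is found by running the hierarchy.

## 6 Constraints that are not normalized

### 6.1 Unbounded polyhedra

For linear constraints, the factors $h_j$ in Theorem 1(i) allow us to dispense with compactness.

**Proposition 5** *Property* (iii) *of Theorem 1 is definable.*

*Proof.* Let $K=\{g_i\ge0\}$, let $g_i(x_0)>0$ for all $i$, and let $\deg f\le m$. Let $I$ be the set of indices for which $g_i$ is bounded on $K$. For each $j\notin I$, the polyhedron $K$ has a recession direction along which $g_j$ increases strictly. Let $v$ be the sum of these directions.

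On the ray $x_0+\tau v$, $\tau\ge0$, all products $g^\alpha$ are positive. A product with more than $m$ factors outside $I$ grows faster than $\tau^m$, so it cannot occur in a certificate for $f$.

Choose $c>\sup_K\sum_{i\in I}g_i$. Let $g'$ consist of the $g_i/c$ with $i\in I$, together with $1-\sum_{i\in I}g_i/c$. Then $g'$ is normalized, and $\mathcal S(g')\subseteq\mathcal S(g)$ by Farkas' lemma. Let $h$ list the products of at most $m$ factors $g_j$ with $j\notin I$, including the empty product. We have shown that

$$f\in\mathcal S(g)\iff f\in\mathcal S(g';h).$$

The set $I$ and the admissible values of $c$ have first-order descriptions, so Proposition 4 applies. □

### 6.2 Quadratic constraints

For nonlinear constraints the normalization cannot simply be dropped. The reduction below simulates zero tests by branching, a device of Lincoln, Mitchell, Scedrov and Shankar [12].

**Proposition 6** *It is undecidable whether $f\in\mathcal S(g)$, for a rational linear form $f$ and rational polynomials $g_i$ of degree at most two. The numbers of variables and constraints are part of the input.*

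*Proof.* It is undecidable whether a deterministic counter machine halts when started with all counters at zero. By adding a counter that records time, we may assume that a run which does not halt visits infinitely many configurations.

Let the counters be $1,\dots,s$, and let $z_0$ be the halting state. Add states $z_1,\dots,z_s$ and $\bot$. Take variables $y_1,\dots,y_s$ and one variable $w_a$ for each state $a$. The monomial $y^\alpha w_a$ represents state $a$ with counter values $\alpha$.

The list $g$ consists of the $y_i$ and the following *moves*:

- $w_a-y_iw_b$, for each instruction "at $a$, increment counter $i$ and go to $b$";
- $y_iw_a-w_b$ and $w_a-\frac12w_c-\frac12w_{z_i}$, for each instruction "at $a$, if counter $i$ is positive, decrement it and go to $b$; otherwise go to $c$";
- $w_{z_i}-w_\bot$ and $y_jw_{z_i}-w_{z_i}$, for $0\le i\le s$ and $j\in[s]\setminus\{i\}$.

Put $f=w_{\mathrm{start}}-w_\bot$. Comparing degrees in $w$ shows that $f\in\mathcal S(g)$ if and only if $f$ is a finite positive combination of moves multiplied by monomials in $y$. In each such term, call the monomial with positive coefficient its *source*, and the other monomials its *targets*.

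Suppose the machine halts. The third kind of move shows that $y^\alpha w_{z_i}-w_\bot\in\mathcal S(g)$ whenever $i=0$ or $\alpha_i=0$. Backward induction along the run then gives $y^\alpha w_a-w_\bot\in\mathcal S(g)$ for each of its configurations. In particular $f\in\mathcal S(g)$.

Conversely, fix a representation of $f$, and call the sources of its terms *active*. Comparing coefficients shows that $w_{\mathrm{start}}$ is active, and that every target other than $w_\bot$ is active. No monomial $y^\alpha w_\bot$ is active. By induction on $|\alpha|$, it follows that an active monomial $y^\alpha w_{z_i}$ with $i\ge1$ has $\alpha_i=0$. Hence the "otherwise" move is used only when the tested counter is zero.

The true successor of every active nonhalting configuration is therefore active. Only finitely many monomials are active, so the machine halts. □
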